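# The Sharp Step-Size Condition for the Convergence of the SNORE Prox Iterates

Claude

*Autonomous unpublished manuscript*

**Abstract.** SNORE Prox restores an image by alternating a denoising step on a re-noised iterate with a proximal step on the data-fidelity. Under the Robbins–Monro conditions $\sum\delta_k=\infty$ and $\sum\delta_k^2<\infty$, the gradient of its objective is known to vanish along a subsequence. We determine when the iterates themselves converge. We consider a Lipschitz gradient-step denoiser, a subanalytic data-fidelity with Lipschitz gradient, and an objective bounded from below. If the step-sizes are non-increasing, non-summable and satisfy $\sum\delta_k^2\log k<\infty$, then bounded trajectories converge almost surely to a single critical point. The logarithm is sharp among regularly decaying schedules. We build one semialgebraic instance in dimension six, with a non-convex data-fidelity, on which every such Robbins–Monro schedule with $\sum\delta_k^2\log k=\infty$ fails: when it is started late enough and from a suitable point, the iterates are bounded and, with high probability, do not converge.

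**Keywords:** Plug-and-play, stochastic approximation, convergence of iterates, Lipschitz stratifications

## 1 Introduction

**Restoration with SNORE Prox.** Let $f$ be a data-fidelity term on $\mathbb R^d$ and $D_\sigma=\mathrm{Id}-\nabla h_\sigma$ a gradient-step denoiser [8]. Stochastic denoising regularization (SNORE) [17] seeks a minimizer of

$$F=f+\lambda g_\sigma,\qquad g_\sigma(x)=\sigma^{-2}\,\mathbb E_{z\sim\mathcal N(0,I_d)}\,h_\sigma(x+\sigma z).$$

Its proximal version draws independent standard Gaussian vectors $z_k$ and computes

$$x_{k+1}=\mathrm{Prox}_{\delta_kf}\Big(x_k-\frac{\delta_k\lambda}{\sigma^2}\big(x_k-D_\sigma(x_k+\sigma z_{k+1})\big)\Big).\tag{SNORE Prox}$$

**Stationarity does not define a restored image.** Renaud, Hermant and Papadakis [16] proved that $\liminf\|\nabla F(x_k)\|=0$ almost surely under the Robbins–Monro conditions. Later works obtain stationarity with annealed noise levels [7] and avoidance of strict saddles [12] for related schemes. None of these properties prevents the image $x_k$ from moving forever along a continuum of critical points.

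**Convergence of the iterates of stochastic gradient methods.** Bounded sequences produced by deterministic descent methods converge on analytic functions [1]. With persistent noise, the arguments based on the Łojasiewicz inequality need steps that decay much faster than Robbins and Monro require (Table 1). For $\delta_k\asymp k^{-\alpha}$, the best range that we know of is $\alpha>2/3$ [3]. Closest to our method, Lai and Song [10] and Chzhen and Schechtman [2] use Lipschitz stratifications to prove convergence of the deterministic subgradient method with steps of order $1/k$.

| References | Objective | Step-sizes | Conclusion |
|---|---|---|---|
| [16] | smooth | $\sum\delta_k^2<\infty$ | $\liminf\Vert\nabla F(x_k)\Vert=0$ |
| [19] | analytic | $k^{-\alpha}$, $\alpha>3/4$ | bounded iterates converge |
| [3] | Łojasiewicz | $k^{-\alpha}$, $\alpha>2/3$ | bounded iterates converge |
| [2, 10] (no noise) | semialgebraic, non-smooth | $1/k$ | bounded iterates converge |
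| Theorem 1 | smooth, subanalytic | $\sum\delta_k^2\log k<\infty$ | bounded iterates converge |
| Theorem 2 | smooth, semialgebraic | regular, $\sum\delta_k^2<\infty=\sum\delta_k^2\log k$ | bounded iterates may not converge |

*Table 1. Step-size conditions for non-convex objectives. In all rows $\sum\delta_k=\infty$.*

**Contributions.** Points (a) and (b) hold under Assumptions 1–3 below, almost surely on bounded trajectories.

**(a)** In Section 2, we show that the objective increases by at most $O(\delta_N\log N)$ between any two iterations in $[N,2N]$, for $N=2^n$ (Proposition 1). The classical bound is of order $N\delta_N^2$.

**(b)** In Section 3, we deduce that the iterates converge when $\sum\delta_k^2\log k<\infty$ (Theorem 1).

**(c)** In Section 4, we show on an instance of SNORE Prox that this condition cannot be weakened among schedules for which $k^{3/5}\delta_k$ is eventually non-decreasing (Theorem 2). In particular, the Robbins–Monro conditions do not imply convergence, even for a semialgebraic objective and additive Gaussian noise.

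For example, $\delta_k=k^{-1/2}(\log k)^{-\beta}$ is a Robbins–Monro schedule for all $\beta>1/2$, but convergence is guaranteed exactly when $\beta>1$.

## 2 Convergence analysis: objective values

**Assumption 1.** The denoiser $D_\sigma=\mathrm{Id}-\nabla h_\sigma$ is $L$-Lipschitz.

**Assumption 2.** (a) $\nabla f$ is $M$-Lipschitz and $F$ is bounded from below. (b) $f$ is subanalytic.

**Assumption 3.** The step-sizes are positive and non-increasing, with $\delta_0M<1$, $\sum\delta_k=\infty$ and $\sum_{k\ge1}\delta_k^2\log k<\infty$.

Assumptions 1 and 2(a) are the regularity hypotheses of [16]. Assumption 2(b) covers all analytic and all semialgebraic functions, in particular least squares. No such hypothesis is needed on the denoiser, because noise injection makes the regularization analytic.

We write $\mathbb E_k$ for the expectation given $z_1,\dots,z_k$. The constant $C$ may change from line to line.

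**Lemma 1.** *Under Assumptions 1–3, $g_\sigma$ is analytic, $\nabla F$ is Lipschitz, and*

$$x_{k+1}=x_k-\delta_k\nabla F(x_k)+e_k,\qquad e_k=\delta_k\xi_k+\delta_k\big(\nabla f(x_k)-\nabla f(x_{k+1})\big),\tag{1}$$

*where $\mathbb E_k\exp\langle u,\xi_k\rangle\le\exp(\lambda^2L^2\|u\|^2/2\sigma^2)$ for all $u$. Almost surely, $F(x_k)$ has a finite limit $F_\infty$ and $\liminf\|\nabla F(x_k)\|=0$.*

*Proof.* The potential $h_\sigma$ grows at most quadratically, so its Gaussian convolution extends to an entire function. The gradient $\nabla g_\sigma(x)=\sigma^{-2}(x-\mathbb ED_\sigma(x+\sigma z))$ is Lipschitz. Relation (1) is the optimality condition of the proximal step, with $\xi_k$ the conditionally centered version of $\lambda\sigma^{-2}D_\sigma(x_k+\sigma z_{k+1})$. The exponential bound is Gaussian concentration.

If $\delta_kM\le1/2$, then (1) gives $\|x_{k+1}-x_k\|\le2\delta_k(\|\nabla F(x_k)\|+\|\xi_k\|)$. Hence, for large $k$,

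$$\mathbb E_kF(x_{k+1})\le F(x_k)-\tfrac12\delta_k\|\nabla F(x_k)\|^2+C\delta_k^2.$$

As in [16], the Robbins–Siegmund theorem [18] concludes. ∎

Until the end of Section 3, we fix an integer $R$ and work on the event $\Omega_R=\{\sup_k\|x_k\|\le R\}$. We multiply $F$ by a compactly supported $C^2$ semialgebraic cutoff equal to $1$ on the ball of radius $R+1$, and keep the name $F$. This does not affect (1) on $\Omega_R$.

Now $F$ is Lipschitz and *definable*, which here means globally subanalytic. We refer to [4] for the standard properties of definable sets. In particular $F$ has finitely many critical values, and by Lemma 1 the limit $F_\infty$ is one of them.

### 2.1 Test functions

We observe the iterates through functions whose gradient is nearly tangent to a level set. Limits in the index $n$ are taken along a fixed non-principal ultrafilter, so that every bounded sequence converges.

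**Lemma 2.** *Consider an open ball $B\subset\mathbb R^m$ and a definable family of Lipschitz $C^1$ functions $\phi$ on $\mathbb R^m$. To each $\phi$ and each integer $N$, one can attach a set $\mathcal T(\phi,N)$ of at most $CN^{m+1}$ functions with Lipschitz gradient, with the following property.*

*For every sequence $(\phi_n)$ in the family and every $N_n\to\infty$, there is a map $\iota:B\to\{0,\dots,m\}$ such that, whenever*

$$z_l\to z\in B,\qquad\iota(z_l)\le\iota(z),\qquad\frac{z_l-z}{\|z_l-z\|}\to e,\tag{2}$$

*there are $\Lambda<\infty$ and combinations $\psi_n=\sum_\alpha c_{n,\alpha}\psi_{n,\alpha}$ of elements of $\mathcal T(\phi_n,N_n)$ satisfying*

$$\sum_\alpha|c_{n,\alpha}|\,\mathrm{Lip}(\nabla\psi_{n,\alpha})\le\Lambda,\qquad\nabla\psi_n(z)\to e,\qquad|\langle\nabla\psi_n,\nabla\phi_n\rangle|\le\Lambda|\phi_n|\ \text{ on }B.$$

Estimates of the last type are due to Parusiński [14] for Lipschitz vector fields. We need them for *gradient* fields, to which Taylor's formula applies. The next lemma will bound the time spent near a level.

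**Lemma 3.** *Let $c\in\mathbb R$. There are $\kappa,h_0,K>0$ and a countable set of $K$-Lipschitz gradient fields with the following property. If $\|\bar x\|\le R$ and $h=F(\bar x)-c\in(0,h_0)$, then one of these fields satisfies $\|V(\bar x)\|\le Kh^\kappa$ and*

$$|\langle V(x),\nabla F(x)\rangle-h|\le K\big(|F(x)-F(\bar x)|+h^2\big)\qquad\text{for }\|x\|\le R.$$

Both lemmas are proved in Appendix A.

### 2.2 Control of the noise

Let $t_k=\sum_{l<k}\delta_l$. A *block* is an interval of indices $J=[j,k]$ with $j<k$, and its duration is $|J|=t_k-t_j$. We write $\Delta(J)$ for the diameter of $\{x_l:l\in J\}$ and $\mathrm{osc}_JF$ for the oscillation of $F$ on this set. Sums over $J$ run over $j\le l<k$. We set

$$N=2^n,\qquad G_n=[N,2N],\qquad\nu_n=C_*\,n\,\delta_N,$$

where $C_*$ is a large constant.

To *rescale* a block $[j,k]\subset G_n$ with units $(\ell,E)$, let $\bar x\in(\ell/d)\mathbb Z^d$ and $\bar F\in E\mathbb Z$ be nearest to $x_j$ and $F(x_j)$. Then replace

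$$x\ \text{ by }\ \frac{x-\bar x}\ell,\qquad F\ \text{ by }\ \frac{F-\bar F}E,\qquad t\ \text{ by }\ \frac{E(t-t_j)}{\ell^2},\qquad\nu_n\ \text{ by }\ \frac{\nu_n}E.$$

We only use powers of two such that $E/\nu_n$ and $\ell/\sqrt{\nu_n(t_k-t_j)}$ lie in $[1,N^2]$.

At each index $j\in[N,2N)$ we *select* the following gradient fields.

- For each $k\in(j,2N]$ and each rescaling of $[j,k]$, let $\phi(x,y)=F(x)-y$ in rescaled variables, and let $B\subset\mathbb R^{d+1}$ be the ball of radius $10$. We select the fields $\nabla_x\psi(\cdot,y)$ with $\psi\in\mathcal T(\phi,N)$ and $y\in N^{-1}\mathbb Z\cap[-10,10]$.
- For each critical value $c$ such that Lemma 3 applies at $\bar x=x_j$, we select the first field that it provides, in a fixed enumeration.

The selection depends only on $x_j$ and takes countably many values. At most $N^C$ fields are selected up to index $2N$, with $C$ independent of $C_*$.

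A field $V=\sum c_\alpha V_\alpha$ is *admissible* on $[j,k]$ if each $V_\alpha$ is selected at an index at most $j$. Its *weight* is $\sum|c_\alpha|\mathrm{Lip}(V_\alpha)$.

**Lemma 4.** *If $C_*$ is large enough, the following holds almost surely on $\Omega_R$ for all large $n$. For $N\le l<2N$,*

$$\|x_{l+1}-x_l\|^2\le\nu_n\delta_l,\qquad\|e_l\|^2\le\nu_n\delta_l,\qquad|F(x_{l+1})-F(x_l)|\le\nu_n.\tag{3}$$

*For every block $J=[j,k]\subset G_n$ and every admissible field $V$ of weight $\Lambda$,*

$$\Big|\langle V(x_j),x_k-x_j\rangle+\sum_J\delta_l\langle V(x_l),\nabla F(x_l)\rangle\Big|\le\|V(x_j)\|\sqrt{\nu_n|J|}+\Lambda\big(\Delta(J)^2+\nu_n|J|\big).\tag{4}$$

Relations (3) and (4) are invariant under rescaling.

*Proof.* By Borel–Cantelli, $\|\xi_l\|\le C\sqrt n$ on $G_n$ for large $n$. This gives (3).

Put $s=\sqrt{\nu_n|J|}$. The second term of $e_l$ satisfies

$$\sum_J\delta_l\|\nabla f(x_l)-\nabla f(x_{l+1})\|\le Ms\sqrt{|J|\delta_N}\le s/4$$

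for large $n$, because $|J|\delta_N\le N\delta_N^2\to0$.

Let $V=\nabla\psi$ be a selected field, $\Lambda=\mathrm{Lip}(V)$, $U_l=V(x_l)-V(x_j)$, and let $p\in[1,N]$ be an integer. By the sub-Gaussian martingale inequality, each of the bounds

$$\Big\|\sum_J\delta_l\xi_l\Big\|\le\frac s2,\qquad\Big|\sum_J\delta_l\langle U_l,\xi_l\rangle\mathbf 1_{\|x_l-x_j\|\le ps}\Big|\le\frac{\Lambda ps^2}4$$

fails with probability at most $C\exp(-C_*n/C)$. There are at most $N^C$ such bounds. For large $C_*$, they therefore all hold for large $n$. In particular $\|\sum_Je_l\|\le s$.

By (3), $\Delta=\Delta(J)\le Ns$. Taking the least $p$ with $ps\ge\Delta$ gives

$$\Big|\sum_J\langle U_l,e_l\rangle\Big|\le\tfrac14\Lambda(2\Delta+s)s.$$

Taylor's formula for $\psi-\langle V(x_j),\cdot\rangle$, together with (3), gives

$$\Big|\sum_J\langle U_l,x_{l+1}-x_l\rangle\Big|\le\tfrac12\Lambda(\Delta^2+s^2).$$

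By (1), we obtain $|\sum_J\delta_l\langle U_l,\nabla F(x_l)\rangle|\le\Lambda(\Delta^2+s^2)$. This bound passes to linear combinations, with $\Lambda$ the weight. The expression in (4) is this sum plus $\langle V(x_j),\sum_Je_l\rangle$. ∎

### 2.3 Main technical result

**Proposition 1.** *Under Assumptions 1–3, almost surely on $\Omega_R$, there is a finite random $C$ such that, for all $n\ge1$ and all blocks $J=[j,k]\subset G_n$,*

$$\Delta(J)^2\le C|J|(\mathrm{osc}_JF+\nu_n),\tag{5}$$

$$F(x_k)\le F(x_j)+C\nu_n.\tag{6}$$

An exact gradient flow satisfies both inequalities with $\nu_n=0$. Thus the noise costs only $O(\delta_N\log N)$, however long the block.

*Proof.* Fix a trajectory for which Lemma 4 holds. If an inequality fails, it fails along blocks $J_n\subset G_n$ with $n\to\infty$, and we take the ultrafilter on these values of $n$. We often drop the index $n$.

Each time we rescale a sequence of blocks, we will have $\|x_l\|\le2$ and $|F(x_l)|\le2$ on them. Lemma 2 then gives a map $\iota$. If $e=(a,b)$ satisfies (2) at $z=(x,y)$, we freeze the last variable of $\psi_n$ at a grid value tending to $y$. This gives admissible fields $V_n$ of bounded weight such that

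$$V_n(x)\to a,\qquad|\langle V_n(x_l),\nabla F(x_l)\rangle-b|\le C\|(x_l,F(x_l))-z\|+o(1),\tag{7}$$

uniformly on the block.

**Proof of (5).** Suppose that the ratio of the two sides tends to infinity. Rescale with $\ell/\Delta(J)\in[1,2]$ and $E/(\mathrm{osc}_JF+\nu)\in[1,2]$; these units are allowed by (3). The diameter is now at least $1/2$, the duration tends to $0$, and $\nu\le1$. By (3), the steps tend to $0$.

Let $\mathcal K$ be the set of limits of points of the blocks, and choose $x\in\mathcal K$ maximizing $\iota(x,0)$. For $\varrho<1/4$, start from a point tending to $x$. Follow the block, forward or backward, until the distance from this point first reaches $\varrho$. This gives a sub-block of diameter at most $2\varrho+o(1)$, whose other end tends to some $x^\varrho\in\mathcal K$ with $\|x^\varrho-x\|=\varrho$.

Along a sequence $\varrho\to0$, the vectors $(x^\varrho-x)/\varrho$ tend to a unit vector $a$. Apply (4) on the sub-blocks, with the fields (7) for $e=(a,0)$ and $z=(x,0)$. As the duration tends to $0$, we get $|\langle a,x^\varrho-x\rangle|\le C\varrho^2$. This contradicts the choice of $a$.

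**Proof of (6).** Suppose that $(F(x_k)-F(x_j))/\nu_n\to\infty$. In all rescalings below, $E$ is the same power of two, between this increase and its double. In this unit, $\nu\to0$.

An *ascent* from $y$ to $y'>y$ is a sequence of blocks on which $F$ starts at $y+o(1)$, ends at $y'+o(1)$, and stays in $[y-o(1),y'+o(1)]$. If $F$ rises across an interval along a sequence of blocks, these blocks contain an ascent between any two interior levels. Indeed, by (3) it suffices to stop at the first passage above the upper level, and to start at the last previous passage below the lower one. So ascents exist, and we derive a contradiction in two steps.

*Step 1: every ascent $J$ contains an ascent $J'$ with $|J'|=o(|J|)$.*

By (5), we can rescale $J$ so that its diameter is at most $1$ and its duration tends to some $\tau\in(0,\infty)$. Let it go from $y$ to $y'$. Let $\varpi(u)\ge0$ be the limit of the largest increase of $F$ over sub-blocks of duration at most $u$. If $\varpi(0+)>0$, the shortest sub-blocks with increase above $\varpi(0+)/2$ have vanishing duration, and the claim follows. Assume instead that $\varpi(0+)=0$.

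Set $Z_n(t)=(x_l,F(x_l))$ for $t\in[t_l,t_{l+1})$, and let $Z=(X,Y)=\lim Z_n$ on $(0,\tau)$. By (3) and (5), $X$ is continuous. For $s<t$ we have $Y(t)\le Y(s)+\varpi(t-s)$. Hence $Y$ has one-sided limits, no upward jump, and at most countably many discontinuities. Moreover $Y(0+)=y$ and $Y(\tau-)=y'$.

It follows that $T(u)=\inf\{t:Y(t)\ge u\}$ is strictly increasing on $(y,y')$. For almost every $u$, the derivative $T'(u)$ is finite, $Y$ is continuous at $T(u)$, and $Y(T(u))=u$. Uncountably many of these $u$ share the same value of $\iota(Z(T(u)))$. One of them, $u_*$, is therefore the limit of a decreasing sequence $(u_l)$ of others.

Put $t_*=T(u_*)$, $z=Z(t_*)$ and $z_l=Z(T(u_l))$. Along a subsequence, (2) holds with a unit vector $e=(a,b)$, and $b\ge0$.

The limiting oscillation of $F$ on $[t_*,t]$ is at most $Y(t_*)-Y(t)+2\varpi(t-t_*)$, which tends to $0$ as $t\downarrow t_*$. By (5), the limiting squared diameter is $o(t-t_*)$. Apply (4) and (7) to the steps contained in $[t_*,t]$. The incomplete steps at the two ends can be added to the sum at a cost $o(1)$, since $\|\delta_l\nabla F(x_l)\|\le2\sqrt{\nu\delta_l}$ by (3). In the limit,

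$$\langle a,X(t)-X(t_*)\rangle+b(t-t_*)=o(t-t_*)\qquad\text{as }t\downarrow t_*.\tag{8}$$

Take $t=T(u_l)$ and divide by $\|z_l-z\|$. Since $t-t_*=O(u_l-u_*)=O(\|z_l-z\|)$ and $b\ge0$, we find $\|a\|^2\le0$. So $(a,b)=(0,1)$, which contradicts (8).

*Step 2: ascents cannot be nested indefinitely.*

Say that an ascent $J$ *has rank $p$* if there are admissible fields $V^1,\dots,V^p$ such that:

- their weights, and the numbers $\langle V^\alpha(x_l),\nabla F(x_l)\rangle$ for $l\in J$, are $O(|J|^{-1/2})$;
- for $l\in J$, the vectors $V^\alpha(x_l)$ are uniformly bounded, with Gram determinant bounded away from $0$.

This property does not depend on the unit $\ell$. Every ascent has rank $0$ and none has rank $d+1$. It remains to show that an ascent $J$ of rank $p$ contains one of rank $p+1$.

Rescale $J$ as in Step 1, and let $J'$ go from $y_1$ to $y_1'$. By (5), $J'$ shrinks to a point $x$. Choose $y_*\in(y_1,y_1')$ maximizing $\iota(x,y_*)$. Then (2) holds at $(x,y_*)$ with $e=(0,1)$. By (7), there is an admissible field $V$ of bounded weight such that, along $J'$,

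$$V=o(1),\qquad|\langle V,\nabla F\rangle-1|\le C|F-y_*|+o(1).$$

Let $J''=[j,k]\subset J'$ be an ascent from $y_*$ to $y_*+\eta$, with $\eta>0$ small and fixed. Subtract from $V$ a combination of the $V^\alpha$, so that $V(x_j)$ becomes orthogonal to all $V^\alpha(x_j)$. The coefficients are $o(1)$, so the properties of $V$ are preserved.

Put $v=\|V(x_j)\|$. By (5), $\Delta(J'')^2\le C\eta|J''|$. Then (4) gives

$$\tfrac12|J''|\le Cv\sqrt{\eta|J''|}+C\eta|J''|,$$

with $C$ independent of $\eta$. For small $\eta$, this yields $|J''|\le C\eta v^2$. In particular $v>0$.

The field $V^{p+1}=V/v$ therefore satisfies the first requirement on $J''$. At $x_j$, it is a unit vector orthogonal to the other fields. Along $J''$ it varies by at most $C\Delta(J'')/v\le C\eta\le1/2$, while the other fields vary by $o(1)$. Hence $J''$ has rank $p+1$. ∎

## 3 Convergence analysis: iterates

We first show that the objective gap is integrable in time, and then that this forces the iterates to converge.

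### 3.1 Summability of the objective gap

**Proposition 2.** *Under Assumptions 1–3, $\sum_k\delta_k|F(x_k)-F_\infty|<\infty$ almost surely on $\Omega_R$.*

*Proof.* Let $h_k=F(x_k)-F_\infty$, and let $\mu_k=\sum_{m\ge n}\nu_m$ for $2^n\le k<2^{n+1}$. The numbers $a_n=(n2^n)^{1/2}\delta_{2^n}$ are square-summable by Assumption 3 and monotonicity. Therefore

$$\sum_{k\ge2}\delta_k\mu_k\le C_*\sum_{1\le n\le m}a_na_m\,2^{-(m-n)/2}\sqrt{1+m-n}<\infty.\tag{9}$$

By (6), $h_k\le h_j+C\mu_j$ for $j\le k$. Letting $k\to\infty$ gives $h_j\ge-C\mu_j$.

Fix a small $\eta>0$; the constants below do not depend on it. Call $k$ *high* if $h_k\ge\mu_k/\eta$. By (9), the other indices contribute a finite sum. Discard finitely many initial indices, and let $H_i$ be the set of high indices with

$$(1+\eta)^{-i-1}<h_k\le(1+\eta)^{-i}.$$

This set is finite because $h_k\to0$. If it is non-empty, put $j=\min H_i$, $I=[j,\max H_i+1]$ and $h=h_j$. The inequality $h_{k'}\le h_k+C\mu_k$ for $k\le k'$, with (3) for the last step, shows that $|h_l-h|\le C\eta h$ on $I$.

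Let $V$ be the field of Lemma 3 selected at $j$ for $c=F_\infty$. For small $\eta$ and $h$, it satisfies $\langle V,\nabla F\rangle\ge h/2$ along $I$.

Split $I$ into the blocks $I_m=I\cap G_m$, and set $s_m^2=|I_m|(\mathrm{osc}_{I_m}F+\nu_m)$. By (6), $\mathrm{osc}_{I_m}F$ exceeds the decrease of $F$ between the ends of $I_m$ by at most $C\nu_m$. These decreases telescope, so Cauchy–Schwarz gives

$$S:=\sum_ms_m\le C\sqrt{\eta h|I|}.$$

By (5), $\|V(x_l)\|\le C(h^\kappa+S)$ on $I$. Summing (4) over the blocks $I_m$, we obtain

$$\tfrac12h|I|\le Ch^\kappa S+CS^2.$$

For small $\eta$, it follows that $h|I|\le Ch^{2\kappa}$. Hence $\sum_{k\in H_i}\delta_kh_k\le C(1+\eta)^{-2\kappa i}$, which is summable in $i$. ∎

### 3.2 Convergence to a single critical point

**Theorem 1.** *Under Assumptions 1–3, almost surely on the event that they are bounded, the iterates of SNORE Prox converge to a critical point of $F$. If $F$ is coercive, this event has probability one.*

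*Proof.* The last statement holds because $F(x_k)$ converges. For the first one, we work on $\Omega_R$. Apply Lemma 2 on the ball of radius $R+1$ in $\mathbb R^d$, to the constant sequence $\phi_n=F-c$, for each of the finitely many critical values $c$.

Almost surely, $\sum\delta_k^2(1+\|\xi_k\|^2)<\infty$. The series $\sum\delta_k\langle\nabla\psi(x_k),\xi_k\rangle\mathbf 1_{\|x_k\|\le R}$ is a martingale bounded in $L^2$. It thus converges almost surely for all $\psi$ in the countable set $\bigcup_{c,N}\mathcal T(F-c,N)$, and for their linear combinations.

Now take $c=F_\infty$, and let $\psi$ be one of the combinations $\psi_n$ of Lemma 2. By (1) and Taylor's formula,

$$\psi(x_{k+1})-\psi(x_k)=\delta_k\langle\nabla\psi(x_k),\xi_k\rangle+O\big(\delta_k|F(x_k)-F_\infty|+\delta_k^2(1+\|\xi_k\|^2)\big).$$

By Proposition 2, $\psi(x_k)$ converges. So $\psi$ is constant on the set $\mathcal K$ of cluster points of $(x_k)$.

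This set is connected, since the steps tend to $0$. Suppose that it is not a point. Choose $z\in\mathcal K$ maximizing $\iota$, and then $z_l\in\mathcal K$ satisfying (2). The corresponding functions $\psi_n$ are constant on $\mathcal K$, so $\langle\nabla\psi_n(z),e\rangle=0$. This contradicts $\nabla\psi_n(z)\to e$. Hence $(x_k)$ converges, and its limit is critical by Lemma 1. ∎

**Remark 1.** The denoiser enters only through Lemma 1. Theorem 1 therefore also holds for stochastic gradient descent with conditionally sub-Gaussian noise, on any subanalytic function that is bounded from below and has a Lipschitz gradient. Assumption 3 covers steps proportional to $(k+1)^{-\alpha}$ for every $\alpha\in(1/2,1]$.

## 4 Non-convergence under the Robbins–Monro conditions

**Assumption 4.** The step-sizes are positive and non-increasing, $k^{3/5}\delta_k$ is eventually non-decreasing, and $\sum\delta_k^2<\infty=\sum_{k\ge1}\delta_k^2\log k$.

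Such schedules satisfy the Robbins–Monro conditions. An example is $\delta_k=1/(\sqrt k\log k)$ for $k\ge2$.

**Theorem 2.** *There are a linear denoiser and a semialgebraic, non-convex data-fidelity on $\mathbb R^6$, satisfying Assumptions 1 and 2 with $F$ coercive, for which the following holds. For every schedule satisfying Assumption 4 and every large $k_0$, there is a point $x_{k_0}$ such that the iterates $(x_k)_{k\ge k_0}$ of SNORE Prox are almost surely bounded, and fail to converge with probability tending to $1$ as $k_0\to\infty$.*

For large $k_0$, this instance satisfies all the hypotheses of [16]. The subsequential stationarity proved there thus cannot be upgraded to convergence of the iterates.

### 4.1 The instance

Write $x=(v,w)$, with $v=(s,r,b_0,b_1)\in\mathbb R^2\times\mathbb R^3$ and $w\in\mathbb R$. Take $\lambda=\sigma=1$ and $D_\sigma(v,w)=(0,w)$, so that $h_\sigma=\|v\|^2/2$. We define $F$ below and set $f=F-g_\sigma$.

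Let $\theta$ be the polar angle of $s$, and put $B_i=b_i/r^2$ and $W=w/r^2$. Fix the following $C^2$ semialgebraic functions.

- $\chi$ is non-decreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$.
- $U$ is non-increasing, with $U'=-1$ on $[0,3]$ and $U'=0$ outside $(-1,4)$.
- $a_\pm$ are functions on the unit circle, with $a_+'(\theta)<0$ when $\cos\theta\ge-3/4$, and $a_-'(\theta)<0$ when $\cos\theta\le3/4$.
- $\Gamma(s,r,B_0,B_1)$ has compact support in $\{s\ne0\}$, and equals $1$ near $\{1/2\le\|s\|\le2,\ |r|\le1,\ |B_i|\le10\}$.

Set

$$\begin{aligned}\Phi={}&2\chi(B_0)-1+\epsilon\big[\chi(B_1)a_+(\theta)+(1-\chi(B_1))a_-(\theta)\big]+r\big[(B_0-4)^2+B_1^2\big]\\&+K\chi(W)\big[U(B_0)+(B_1-8\cos\theta)^2\big]+K\chi(-W/Q)(B_0+2)^2,\\F={}&\tfrac A2w^2+r^4\,\Gamma\Phi+(\|v\|-10)_+^2,\end{aligned}$$

where $r^4\Gamma\Phi=0$ at $r=0$. The constants are chosen in this order: $\epsilon>0$ small; $K=20+2\sup\chi'$; $A=4+2\sup|\partial_W(\Gamma\Phi)|$, with the supremum also over $Q\ge1$; $c_0=1/(600A^2)$; and $Q=12/c_0$.

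For $r\ne0$, the function $r^4\Gamma\Phi$ has bounded second derivatives and a gradient of size $O(r^2)$. Hence $\nabla F$ and $\nabla f$ are Lipschitz. Moreover $F$ is semialgebraic and coercive. The proof of Lemma 1 only uses the Robbins–Monro conditions, so the iterates are almost surely bounded.

Since $\partial_W\Phi=0$ for $|W|\le1$, we have $\partial_wF=\alpha(x)w$ with $\alpha\in[A/2,3A/2]$. Write $\tilde\delta_k=\delta_k/(1-\delta_k)$, and let $z_k$ now denote the last coordinate of the injected noise. SNORE Prox reads

$$v_{k+1}=v_k-\tilde\delta_k\nabla_vF(x_{k+1}),\qquad\big(1+\delta_k\alpha(x_{k+1})\big)w_{k+1}=w_k+\delta_kz_{k+1}.\tag{10}$$

The design follows the idea of a thermal ratchet [15]. Rare excursions of $w$ set two switches. The switch $B_0$ keeps $r^4$ of order $\delta_k\log k$, and the switch $B_1$ selects a torque of order $r^4$ that always turns $s$ in the same direction.

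### 4.2 Proof of Theorem 2

For large $k$, Assumption 4 gives $k^{-3/5}/C\le\delta_k\le Ck^{-1/2}$ and $\delta_k/\delta_{k+1}\le1+1/k$. In particular $1/k=o(\delta_k^{3/2})$. Let $\ell_k=\sqrt{\delta_k\log(1/\delta_k)}$. We start from

$$s=(1,0),\qquad r=(c_0\ell_{k_0}/6)^{1/2},\qquad b_0=b_1=w=0.$$

Split the indices $k\ge k_0$ into *epochs*, where an epoch starting at $j$ has $\lceil\delta_j^{-4/3}\rceil$ steps. In an epoch, write $\delta=\delta_j$ and $\ell=\ell_j$, and let $\tau$ be its duration. Then $\delta_k\sim\delta$, $\ell_k\sim\ell$ and $\tau\sim\delta^{-1/3}$. All asymptotics are uniform as $k_0\to\infty$.

**Lemma 5.** *With probability tending to $1$, the following holds in every epoch.*

1. *$|w_k|\le2\ell_k$.*
2. *$\sum\delta_kw_{k+1}^2\le\delta\tau$, where the sum is over the epoch.*
3. *Every time interval of length $\delta^{-1/5}$ contains a unit interval on which $w\ge c_0\ell$, and another on which $w\le-c_0\ell$.*

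The proof is in Appendix B. We work on this event, and call the intervals of item 3 positive and negative *excursions*. We first prove by induction that

$$q_k:=r_k^2/\ell_k\in\big[c_0/(6Q),\,c_0/3\big]\qquad\text{for all }k\ge k_0.\tag{11}$$

**Equations of motion.** As long as (11) holds, $r=\delta^{1/4+o(1)}$. One step changes $s$, $\log r$ and $B_i$ by $O(\delta)$. Where $\Gamma=1$, relation (10) gives

$$r_k=r_{k+1}\big(1+\tilde\delta_kr_{k+1}^2\Psi(x_{k+1})\big),\qquad\frac{B_{i,k+1}-B_{i,k}}{\tilde\delta_k}=-\partial_{B_i}\Phi(x_{k+1})+O(r^2),\tag{12}$$

where $\Psi=r^{-3}\partial_rF$ is bounded. If $|W|\le1$ and $\epsilon$ is small, then $\Psi\le-3$ for $B_0\le1$, and $\Psi\ge3$ for $B_0\ge2$.

We call the last expression in (12) the *velocity* of $B_i$. It is evaluated at the end of the step, so $B_i$ cannot enter a region against its velocity. The velocity points inward when $B_0\notin[-3,5]$ or $|B_1|>9$. Thus $B_0\in[-3,5]$ and $|B_1|\le9$. Since $\nabla_sF$ is orthogonal to $s$, we also have $\|s_k\|^2-\|s_{k+1}\|^2=O(\delta_k^2)$, so $\|s_k\|=1+o(1)$. Hence $\Gamma$ stays equal to $1$.

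Three further facts hold in an epoch:

- $\log r$ varies by $O(r^2\tau)=o(1)$;
- $\log\ell_k$ varies by $O(\tau/(j\delta))=o(r^2\tau)$;
- by item 2, the time spent in $\{|W|>1\}$ is $O(\delta\tau/r^4)=o(\tau)$.

**Epochs with $q\in[c_0/(6Q),c_0/(3Q)]$ throughout.** During a negative excursion, $W\le-2Q$. The velocity of $B_0$ is then at most $-K+o(1)$ on $[-3/2,5]$, so the excursion ends with $B_0\le-3/2$.

On $[-3/2,-1]$ the velocity is always at most $Cr$. Negative excursions are $O(\delta^{-1/5})$ apart, and $r\delta^{-1/5}\to0$. So $B_0\le-1$ from the first of them to the end of the epoch. Therefore $\Psi\le-3$ outside a time $o(\tau)$, and (12) shows that $q$ increases over the epoch.

**Epochs with $q\in[c_0/6,c_0/3]$ throughout.** By item 1, $|W|\le Q$, so the last term of $\Phi$ vanishes. The velocity of $B_0$ is then at least $r$ on $[-3,1]\cup[2,3]$. After a time $O(1/r)=o(\tau)$, we have $B_0\ge0$, and this persists.

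During the next positive excursion, $W\ge2$ and the velocity exceeds $19$ on $[0,3]$. So $B_0\ge3$ for the rest of the epoch. Therefore $\Psi\ge3$ outside a time $o(\tau)$, and $q$ decreases over the epoch.

Within an epoch, $q$ changes by a factor $1+o(1)$. The two cases thus keep $q$ in $[c_0/(5Q),c_0/4]$ at the start of every epoch. This proves (11).

**The angle does not converge.** Suppose that $x_k$ converges. Then the continuously lifted angle $\theta_k$ tends to some $\theta_*$. We claim that, for some $c>0$ and all large $k$,

$$\chi(B_1)a_+'(\theta)+(1-\chi(B_1))a_-'(\theta)\le-c\qquad\text{at }x_k.\tag{13}$$

If $|\cos\theta_*|<3/4$, both derivatives are negative near $\theta_*$.

If $\cos\theta_*\ge3/4$, then eventually $8\cos\theta\ge5$, and every positive excursion ends with $B_1\ge4$. On $[2,4]$ the velocity of $B_1$ is at least $-Cr$, so $B_1\ge4-o(1)$ between excursions. Thus $\chi(B_1)=1$ eventually, and $a_+'(\theta_*)<0$.

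If $\cos\theta_*\le-3/4$, the same argument gives $\chi(B_1)=0$ eventually, and $a_-'(\theta_*)<0$. This proves (13).

By (10),

$$\theta_{k+1}-\theta_k=-\arctan\big(\tilde\delta_k\,\partial_\theta F(x_{k+1})/\|s_{k+1}\|^2\big).$$

When $|W|\le1$, relation (13) gives $\partial_\theta F\le-c\epsilon r^4$. When $|W|>1$, we have $|\partial_\theta F|\le Cr^4\le Cw^2$. Hence, for some $c'>0$ and all large $k$,

$$\theta_{k+1}-\theta_k\ge c'\delta_kr_{k+1}^4-C\delta_kw_{k+1}^2.$$

The last term is summable by item 2. By (11), the first one is of order $\delta_k^2\log k$, and its sum diverges. So $\theta_k\to+\infty$, a contradiction. ∎

## 5 Conclusion

For a Lipschitz gradient-step denoiser and a smooth subanalytic data-fidelity, bounded SNORE Prox trajectories converge almost surely when the steps are non-increasing, non-summable and satisfy $\sum\delta_k^2\log k<\infty$ (Theorem 1). Among regularly decaying schedules, no weaker condition covers the same class of problems (Theorem 2). The logarithm has the same origin in both results: over $k$ iterations, the noise can lift the objective by an amount of order $\delta_k\log k$, and by no more. Our counterexample relies on a non-convex data-fidelity designed for this purpose. We do not know whether the Robbins–Monro conditions suffice when $f$ is a least-squares term.

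## Appendix A. Proofs of Lemmas 2 and 3

We use three published results.

**Lipschitz stratifications.** Let $X$ range over a definable family of compact sets of dimension $m$. There are definable families of closed sets $\emptyset\ne X^0\subset\dots\subset X^m=X$ such that each $\mathring X^i=X^i\setminus X^{i-1}$ is empty or a $C^1$ submanifold of dimension $i$. Write $T_p$ for its tangent space at $p$, and $P_p$ for the orthogonal projection on $T_p$. Call a field *tangent* if its value at each $p$ lies in $T_p$. For one constant $K$ and all $i\ge1$:

- **(S1)** $\|P_p-P_{p'}\|\le K\|p-p'\|/\mathrm{dist}(p,X^{i-1})$ for $p,p'\in\mathring X^i$;
- **(S2)** every $\Lambda$-Lipschitz tangent field on $X^{i-1}$ extends to a $K\Lambda$-Lipschitz tangent field on $X^i$.

Indeed, [6, Theorem 1.3.5] gives Mostowski's conditions [11] with uniform constants. They include (S1). They imply (S2) with a constant that depends only on theirs [11; 13, Proposition 1.5]. With the conventions of [6], the lowest non-empty skeleton has a constant tangent space, so compactness forces $X^0\ne\emptyset$.

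**Quasi-convex decomposition** [9]. For some $K$, each member of a definable family is a union of at most $K$ *pieces*. In each piece, any two points $p,p'$ are joined by a path of length at most $K\|p-p'\|$.

**Whitney extension** [5, 20]. Let $\mathbf n$ be a $\Lambda$-Lipschitz field on a subset of Euclidean space, with $|\langle\mathbf n(p),p'-p\rangle|\le\Lambda\|p'-p\|^2$ on this subset. Then $\mathbf n$ is the restriction of a $C\Lambda$-Lipschitz gradient field, where $C$ depends only on the dimension.

**Lemma 6.** *Let $i\ge1$, $p\in\mathring X^i$ and $e\in T_p$. There is a function $\psi_{p,e}$ on the ambient space whose gradient is tangent on $X$, equals $e$ at $p$, and is Lipschitz with constant $C\|e\|/\mathrm{dist}(p,X^{i-1})$. The constant $C$ is uniform in the family.*

*Proof.* Start with $\psi=\langle e,\cdot-p\rangle$ times a smooth bump of radius $\mathrm{dist}(p,X^{i-1})/2$ around $p$. Its gradient has the required Lipschitz constant, and is tangent on $\mathcal E=X^{i-1}\cup\{p\}$. We add to $\mathcal E$ the pieces of $\mathring X^i$ one at a time, then those of $\mathring X^{i+1}$, and so on.

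Suppose that $X^{j-1}\subset\mathcal E\subset X^j$, that $\nabla\psi$ is $\Lambda$-Lipschitz and tangent on $\mathcal E$, and that $S$ is a piece of $\mathring X^j$. Let $\mathbf n=(\mathrm{Id}-P)\nabla\psi$ on $X^j$. It vanishes on $\mathcal E$.

By (S2), the restriction of $\nabla\psi$ to $X^{j-1}$ has a tangent extension $V$ to $X^j$. Then

$$\mathbf n=(\mathrm{Id}-P)(\nabla\psi-V),\qquad\|\nabla\psi-V\|\le C\Lambda\,\mathrm{dist}(\cdot,X^{j-1}).$$

With (S1), this shows that $\mathbf n$ is $C\Lambda$-Lipschitz on $X^j$.

We check Whitney's condition for $q,q'\in\mathcal E\cup S$. If one of them is in $\mathcal E$, then $\|\mathbf n(q)\|\le C\Lambda\|q-q'\|$. Otherwise, join them by a short path $\gamma$ in $S$. Since $\mathbf n(\gamma)$ is orthogonal to $\gamma'$,

$$|\langle\mathbf n(q),q'-q\rangle|=\Big|\int\langle\mathbf n(q)-\mathbf n(\gamma),\gamma'\rangle\Big|\le C\Lambda\|q-q'\|^2.$$

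So $\mathbf n$ coincides on $\mathcal E\cup S$ with a $C\Lambda$-Lipschitz gradient field. Subtracting it leaves $\nabla\psi$ unchanged on $\mathcal E$ and makes it tangent on $S$. The number of such corrections is bounded. ∎

For a definable $1$-Lipschitz function $\phi$ on $\overline B\subset\mathbb R^m$, we stratify

$$X=(\overline B\times\{0\})\cup\mathrm{graph}\,\phi\subset\mathbb R^{m+1}.$$

Let $\nabla\psi$ be $\Lambda$-Lipschitz and tangent on $X$, and put $\bar\psi=\psi(\cdot,0)$. On any open subset of $B$ where $\phi$ is $C^1$,

$$|\langle\nabla\bar\psi,\nabla\phi\rangle|\le2\Lambda|\phi|.\tag{14}$$

Indeed, $\mathring X^m$ is open in $X$ and dense in both sheets. At its points, the tangent space is that of the sheet. By continuity, $\partial_{m+1}\psi(z,0)=0$ and $\partial_{m+1}\psi(z,\phi(z))=\langle\nabla_z\psi(z,\phi(z)),\nabla\phi(z)\rangle$. Comparing $\nabla\psi$ at these two points gives (14).

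**Proof of Lemma 2.** Dividing by $1+\mathrm{Lip}(\phi)$, we may assume that every $\phi$ is $1$-Lipschitz. For each $i$, choose a $1/N$-net of $X^i\cap(\overline B\times[-1,1])$ with $O(N^{m+1})$ points. Let $\mathcal T(\phi,N)$ consist of the functions $\bar\psi_{p,e}$, with $p$ in these nets and $e$ in an orthonormal basis of $T_p$. Given $(\phi_n)$, let $\iota(z)$ be the least $i$ such that $\mathrm{dist}((z,0),X_n^i)\to0$.

Assume (2), and put $i=\iota(z)$. Choose net points $p_n\in X^i_n$ tending to $(z,0)$. Their distance to $X_n^{i-1}$ stays bounded from below. Let $P=\lim P_{p_n}$.

For large $l$, the point $(z_l,0)$ is a limit of points of $\mathring X^i_n$. Along a subsequence in $l$, these points can all be taken in the same sequence of pieces $S_n$. Then $(z,0)$ is also a limit of points of $S_n$. In particular $i\ge1$, since the pieces of $X^0_n$ are points. Integrating (S1) along short paths in $S_n$ gives

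$$\|(\mathrm{Id}-P)(z_l-z,0)\|\le C\|z_l-z\|^2.$$

Hence $P(e,0)=(e,0)$. Expand $P_{p_n}(e,0)$ in the chosen basis of $T_{p_n}$, and let $\psi_n$ be the corresponding combination. Lemma 6 and (14) give the required properties. ∎

**Proof of Lemma 3.** Let $G=F-c$ and $m=d+1$. On the unit ball of $\mathbb R^d\times\mathbb R$, set

$$\phi(u,y)=\epsilon\,y^3\big(G(u/y^3)-y\big)\ \text{ for }y>0,\qquad\phi=0\ \text{ for }y\le0.$$

As $\nabla G$ has compact support, $\phi$ is $1$-Lipschitz for small $\epsilon$. We stratify the corresponding set $X$. Let $\pi$ be the projection that drops the last coordinate. Since $X$ is a union of two $1$-Lipschitz graphs, $\|e\|\le2\|\pi e\|$ for every tangent vector $e$.

*Step 1: tangent vectors near $y=0$.* For $p\in X$ with $\pi p=(u,y)$ and $y>0$, let

$$\Theta(p)=\inf\{\|e'-3u/y\|:\ (e',1)\in\pi T_p\}\in[0,\infty].$$

We claim that, for small $y$ and some $\kappa\in(0,1]$,

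$$\Theta(p)\le y^{2+\kappa}\ \text{ if }\|u\|\le(R+1)y^3,\qquad\Theta(p)\le C\|u\|/y\ \text{ otherwise.}\tag{15}$$

Consider a definable curve in $X$ parametrized by $y$. For small $y$, it is $C^1$, lies in one $\mathring X^i$, and has a Puiseux expansion. Thus $\Theta\le\|u'-3u/y\|$ along it, which is always $O(\|u\|/y)$. If $x=u/y^3$ is bounded, this bound equals $y^3\|x'\|=o(y^2)$.

By definable choice, the supremum of $y\Theta/\|u\|$ at height $y$ in the second region is bounded as $y\to0$. Likewise, the supremum of $\Theta/y^2$ in the first region tends to $0$. Being definable, it is eventually at most a positive power of $y$. This proves (15).

Let $\|\bar x\|\le R$ and let $h>0$ be small. Put $z=(h^3\bar x,h,0)$ and $e_*=(3h^2\bar x,1)$. If $p\in X$ and $\|p-z\|\le h/2$, then some $e\in T_p$ satisfies

$$\|\pi e-e_*\|\le C\big(\|p-z\|/h+h^{2+\kappa}\big).\tag{16}$$

This follows from (15), because $\|3u/y-3h^2\bar x\|\le C\|p-z\|/h$, and because $\|u\|\le C\|p-z\|$ in the second region.

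*Step 2: correction along the skeleta.* Let $d_i$ be $\mathrm{dist}(z,X^i)$ clipped to $[h^{3+\kappa},h]$. As $X^0$ is finite, $d_0=h$ for small $h$. As $z\in X$, we have $d_m=h^{3+\kappa}$. We construct functions $\psi_i$ with tangent, $C/h$-Lipschitz gradients, such that

$$\|\pi\nabla\psi_i(z)-e_*\|\le Cd_i/h.$$

Take $\psi_0=0$. If $d_i>d_{i-1}/2$, keep $\psi_i=\psi_{i-1}$. Otherwise, a point $p\in X^i$ nearest to $z$ satisfies $\|p-z\|\le d_i\le h/2$ and $\mathrm{dist}(p,X^{i-1})\ge d_{i-1}/2$. With $e$ from (16), the vector $\tilde e=e-\nabla\psi_{i-1}(p)\in T_p$ has norm at most $Cd_{i-1}/h$. By Lemma 6, $\psi_i=\psi_{i-1}+\psi_{p,\tilde e}$ is suitable.

*Step 3: return to the variable $x$.* Set

$$V(x)=h^{-2}\nabla_u\bar\psi_m(h^3x,h)-3x.$$

This is a $C$-Lipschitz gradient field with $\|V(\bar x)\|\le Ch^\kappa$. At the point $(h^3x,h)$ with $\|x\|\le R$, we have $\partial_y\bar\psi_m=1+O(h^2)$ and

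$$\nabla_u\phi=\epsilon\nabla G(x),\qquad\partial_y\phi=\epsilon h^2\big(3(G(x)-h)-3\langle x,\nabla G(x)\rangle-h\big).$$

Dividing (14) by $\epsilon h^2$ gives

$$|\langle V,\nabla G\rangle-h|\le C\big(|G-h|+h^2\big).$$

Keep only the fields built from rational pairs $(\bar x,h)$. Any pair in the statement can be approximated within $h^2$ by a rational one, which only changes the constants. ∎

## Appendix B. Proof of Lemma 5

We use only the second equation of (10), with $\alpha\in[A/2,3A/2]$ and $A\ge4$. It gives

$$(1+A\delta_k)\,w_{k+1}^2\le(w_k+\delta_kz_{k+1})^2.\tag{17}$$

**Item 1.** Let $m_k=\mathbb E\exp(w_k^2/\delta_k)$ and $\beta=1/(\delta_{k+1}(1+A\delta_k))$. We have

$$\mathbb E_k\exp\big(\beta(w_k+\delta_kz_{k+1})^2\big)=(1-2\beta\delta_k^2)^{-1/2}\exp\Big(\frac{\beta w_k^2}{1-2\beta\delta_k^2}\Big).$$

Since $\delta_k/\delta_{k+1}=1+o(\delta_k)$, the right-hand side is at most $e^{2\delta_k}\exp((1-\delta_k)w_k^2/\delta_k)$. Jensen's inequality gives $m_{k+1}\le e^{2\delta_k}m_k^{1-\delta_k}$, so $m_k\le e^2$ for all $k\ge k_0$. Hence $\mathbb P(|w_k|>2\ell_k)\le e^2\delta_k^4$, which is summable.

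**Item 2.** Summing (17) over an epoch that starts at $j$ gives

$$A\sum\delta_kw_{k+1}^2\le w_j^2+2\sum\delta_kw_kz_{k+1}+\sum\delta_k^2z_{k+1}^2.$$

On the event of item 1, $w_j^2=o(\delta\tau)$, and we may truncate $w_k$ at $\pm2\ell$. The second term then exceeds $\delta\tau$ with probability at most $\exp(-\delta\tau/(32\ell^2))$. The third term exceeds $2\delta\tau$ with probability at most $\exp(-\delta^{-4/3}/C)$. These probabilities are summable over the epochs, and $A\ge4$ gives the claim.

**Item 3.** Put $\eta=c_0\ell$ and $\gamma=6A\eta$. Consider a block of duration $(1+o(1))\,3/c_0$, with $p$ steps, starting at an index $i$. Call it *good* if

$$\Big|\sum_{l=i}^{k-1}\delta_l(z_{l+1}-\gamma)\Big|\le\eta\qquad\text{for all }k\text{ in the block.}$$

For $\gamma=0$, this event is symmetric in the $z_l$, and has probability at least $1/2$ by Kolmogorov's inequality. Translating a symmetric set by a vector $u$ multiplies its standard Gaussian measure by at least $e^{-\|u\|^2/2}$. So a block is good with probability at least

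$$\tfrac12e^{-p\gamma^2/2}=\delta^{54A^2c_0+o(1)}\ge\delta^{1/10}.$$

Disjoint blocks are independent. A given time interval of length $\delta^{-1/5}$ therefore contains no good block with probability at most $\exp(-\delta^{-1/10}/C)$. This is summable over all starting indices.

On a good block, set $y_k=w_k-\sum_{l=i}^{k-1}\delta_l(z_{l+1}-\gamma)$. Then $|y_k-w_k|\le\eta$ and

$$y_{k+1}-y_k=\delta_k\big(\gamma-\alpha(x_{k+1})w_{k+1}\big)\ge A\eta\,\delta_k\qquad\text{whenever }y_{k+1}\le2\eta.$$

By item 1, $y_i\ge-2\ell$. So $y$ reaches $2\eta$ within time $1/c_0$, and stays at least $2\eta$ until the end of the block. Thus $w\ge c_0\ell$ during more than a unit of time. Changing the sign of $\gamma$ gives the negative excursions.

All the failure probabilities above add up to tails of convergent series, which vanish as $k_0\to\infty$. ∎
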